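# Reduce in Any Order: Associative Exponential Dithering and Its Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allreduce libraries choose the order in which values are combined, so they expect an associative reduce function. Global-QSGD aggregates gradients stored as signed powers of two with an unbiased stochastic reduce function, and needs only $O(\log\log n)$ bits for $n$ workers. That function is not associative, even in distribution. We ask whether any unbiased reduce function on these levels can be.

We construct one. Its output has the same distribution on every ring and tree, and it is an unbiased distributed mean compressor with variance parameter $\theta=3/2$. This constant is optimal among order-independent functions that commute with doubling, because any such function with finite $\theta$ satisfies $\mathbb E|a\oplus b|=|a|+|b|$. More precision does not remove the obstruction. Every floating-point format with unbounded exponent forces $\theta\ge1$, whatever its mantissa length. Moreover, an order-independent function that is as accurate on pairs as that of Global-QSGD needs as many levels as linear dithering, up to a constant factor.

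## 1 Introduction

Data-parallel training sums the workers' gradients at every iteration, usually through Allreduce. Quantization reduces this traffic most effectively when partial sums can stay in the quantized format. Xin, Canini, Richtárik and Horváth [1] achieve this in Global-QSGD by giving all workers a common scale, and they offer two sets of levels. **Linear dithering** adds integers and spends $\log n$ bits on overflow. **Exponential dithering** stores a sign and an exponent, so its bit-width grows only as $\log\log n$. Its reduce function adds two values and rounds the sum stochastically to a neighboring power of two.

Integer addition gives the same result in every order, but the exponential reduce does not. For example,

$$2\oplus(1\oplus-1)=2,\qquad (2\oplus1)\oplus-1=\begin{cases}1&\text{with probability }1/2,\\2&\text{with probability }1/4,\\4&\text{with probability }1/4.\end{cases}$$

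The compressor therefore depends on the communication schedule, and [1] selects Tree-Allreduce to limit the number of roundings. This raises a question: *can exponential dithering be given an unbiased reduce function whose output distribution does not depend on the order, and at what cost in variance?*

We measure variance by the parameter $\theta$ of the class $\mathcal U^{n,d}(\theta)$ introduced in [1]. For comparison, returning the gradient of one random worker has $\theta=1$. Our contributions are as follows:

- We construct an unbiased, order-independent reduce function on the signed powers of any base $q>1$. It has an exact variance formula, gives $\theta=(q+1)/2$, and keeps the $O(\log\log n)$ bit-width (§3–§5.1, §6.1).
- We prove that $(q+1)/2$ is optimal among order-independent functions that commute with scaling by $q$. For nonnegative inputs the optimum is $(q-1)/2$, so the sign costs exactly one unit of $\theta$ (§5.2).
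- We prove a lower bound for arbitrary levels, with no scaling assumption. Order independence with $\theta<1$ requires polynomially many levels, and the threshold $1$ is sharp. With $\theta<1/4$ for just two workers, it requires linearly many (§6.2).

## 2 Related Work

**Table 1: Comparison of unbiased reduce functions.**

| Method | Signed inputs | Partial sum is one level | Order-independent | $O(\log\log n)$ bits |
|---|:-:|:-:|:-:|:-:|
| Linear dithering [1, 2] | ✓ | ✓ | ✓ | ✗ |
| Exponential reduce [1] | ✓ | ✓ | ✗ | ✓ |
| Merged Morris counter [9, 11] | ✗ | ✓ | ✓ | ✓ |
| Two Morris counters | ✓ | ✗ | ✓ | ✓ |
| Algorithm 1 | ✓ | ✓ | ✓ | ✓ |

Allreduce-compatible quantizers follow two approaches. IntSGD [2] and THC [3] add integers exactly. The exponential reduce, which builds on natural compression [4], and DynamiQ [5] round again at each hop. Numerical analysis describes how the resulting error depends on the summation tree [6, 7]. Reproducible summation [8] removes this dependence by using an accumulator that is richer than the input format.

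For nonnegative counts, order independence on exponentially spaced levels is known. Morris counters [9, 10] can be merged so that the result has the law of a single counter [11, 12]. Our magnitude step is a scale-invariant version of such a merge, and its ingredients are classical. For $q=2$, its distribution is the limiting corank law of a random binary matrix [13], familiar from the Cohen–Lenstra heuristics [14]. Its moments are those of an Al-Salam–Carlitz measure [15], and they realize Ward's $q$-addition [16]. Proving associativity through a multiplicative transform is standard in Urbanik's theory of generalized convolutions [17].

To our knowledge, the extension to signed values in a single register and both lower bounds are new.

## 3 Overview of the Reduce Function

Fix $q>1$ and let $D_q=\{0\}\cup\{\pm q^k:k\in\mathbb Z\}$. Exponential dithering is the case $q=2$. Put

$$c_j=\prod_{r=1}^{j}(1-q^{-r}),\qquad c_0=1,\qquad c_\infty=\lim_{j\to\infty}c_j>0 .$$

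> **Algorithm 1: The reduce function $a\oplus_q b$**
>
> **Require:** $a,b\in D_q$
> 1. If one operand is zero, return the other.
> 2. Let $m=\big|\log_q|a|-\log_q|b|\big|$, and draw $J\in\{0,1,\dots\}$ with $\Pr(J=j)=\dfrac{c_\infty\,q^{-j(j+m)}}{c_j\,c_{j+m}}$.
> 3. Set $Z=q^J\max\{|a|,|b|\}$.
> 4. If the signs agree, return $Z$ with that sign.
> 5. Otherwise, return $-Z$ with probability $|\min\{a,b\}|/Z$, and $Z$ with the remaining probability.

**Step 1: Magnitude (lines 2–3).** The larger exponent is raised by a random amount whose law depends only on the difference of the exponents. For $q=2$ and equal exponents, the probabilities of $J=0,1,2,3$ are about $0.289$, $0.578$, $0.128$ and $0.005$.

**Step 2: Sign (lines 4–5).** Opposite signs are resolved by one coin. For $q=2$ its bias is a power of two, as for the coin used in [1].

## 4 Reduce Functions

### 4.1 Formulation

All operations act coordinate-wise, so we work with scalars.

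**Definition 1 (Reduce function).** Let $D\subset\mathbb R$ be a countable set of levels. A *reduce function* on $D$ assigns to each $a,b\in D$ a random level $a\oplus b\in D$ such that, for some finite $\kappa$,

$$\mathbb E[a\oplus b]=a+b,\qquad \operatorname{Var}(a\oplus b)\le\kappa(a^2+b^2).$$

A finite set with a nonzero level admits no such function. We therefore leave the range unbounded, as is usual in rounding-error analysis, and treat overflow in §6.1.

A *schedule* for a list $\mathbf x=(x_1,\dots,x_n)$ is a binary tree with the inputs at its leaves, in any order. Each internal node applies $\oplus$ with fresh randomness. The *ring schedule* adds the inputs one at a time.

**Definition 2 (Order independence).** A reduce function is *order-independent* if, for every list, all schedules give the same output distribution. Equivalently, it is commutative and associative in distribution.

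For such a function, let $X(\mathbf x)$ be the output and $V(\mathbf x)$ its variance. Let $\theta_n$ be the least constant with

$$V(\mathbf x)\le\theta_n\,n\sum_{i=1}^n x_i^2\qquad\text{for all }\mathbf x\in D^n,$$

and let $\theta_*=\sup_n\theta_n$. This is the normalization of [1], where a randomized map $\mathcal G$ belongs to $\mathcal U^{n,d}(\theta)$ if

$$\mathbb E\,\mathcal G(\mathbf x)=\bar x,\qquad \mathbb E\|\mathcal G(\mathbf x)-\bar x\|_2^2\le\frac\theta n\sum_{i=1}^n\|x_i\|_2^2,\qquad \bar x=\frac1n\sum_{i=1}^n x_i .$$

A reduce function on $D_q$ is *scale-equivariant* if $qa\oplus qb$ has the law of $q(a\oplus b)$. Both Algorithm 1 and the exponential reduce have this property. All proofs are in Appendix A.

### 4.2 Order Independence

For nonnegative $x\in D_q$, define $\chi(x)=\prod_{r\ge1}(1-xq^{-r})$. The magnitude step turns into multiplication under this function.

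**Lemma 1.** *The weights in line 2 sum to one. For positive $a,b,\tau\in D_q$, the magnitude $Z$ satisfies*

$$\mathbb E\,\chi(\tau Z)=\chi(\tau a)\chi(\tau b),\qquad \mathbb EZ=a+b,\qquad \mathbb EZ^2=a^2+b^2+(q+1)ab .$$

To handle signs, we read each level as a nonnegative number in two ways. One reading is $|x|$. The other is

$$\langle x\rangle=\begin{cases}x,&x\ge0,\\ q|x|,&x<0.\end{cases}$$

The coin in line 5 makes both readings evolve by the magnitude step. Their two marginal laws then determine the signed law.

**Theorem 2.** *For every $q>1$, Algorithm 1 is an order-independent, scale-equivariant reduce function on $D_q$.*

## 5 Variance Analysis

### 5.1 Exact Variance

**Theorem 3.** *On every schedule, the output of Algorithm 1 has variance*

$$V_q(\mathbf x)=\sum_{i<j}\big((q+1)|x_ix_j|-2x_ix_j\big).\tag{1}$$

*Hence $\theta_n\le\frac{q+1}2-\frac{q-1}{2n}$, with equality for even $n$, and $\theta_*=\frac{q+1}2$.*

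*Suppose further that vectors are rounded onto a common multiple of $D_q$, independently across workers, without bias and without reversing signs. If exact averaging of the rounded vectors belongs to $\mathcal U^{n,d}(\theta_0)$, then averaging with Algorithm 1 belongs to*

$$\mathcal U^{n,d}\Big(\theta_0+\frac{q+1}2-\frac{q-1}{2n}\Big).$$

The last statement covers the quantization step of Global-QSGD. With Algorithm 1, the law of the entire training trajectory is the same for every choice of schedules.

### 5.2 Optimality

Algorithm 1 does not cancel opposite inputs: $1\oplus_q-1$ has mean $0$ and expected magnitude $2$. The next theorem shows that this is forced.

**Theorem 4.** *Let $\oplus$ be an order-independent, scale-equivariant reduce function on $D_q$. If $\theta_*<\infty$, then every list satisfies*

$$\mathbb E|X(\mathbf x)|=\sum_i|x_i|,\qquad V(\mathbf x)\ge V_q(\mathbf x)-\sum_ix_i^2 .$$

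*In particular, $\theta_*\ge\frac{q+1}2$.*

Algorithm 1 is thus optimal on each individual input, up to a term that contributes at most $1/n$ to $\theta_n$. The proof measures how much variance one extra input adds to a very large sum. Order independence makes this marginal cost additive, and scale equivariance then identifies it with $|x|$, up to a factor and a linear term.

On the nonnegative levels alone, (1) gives $\theta_*=(q-1)/2$. The last step of the proof of Theorem 4 shows that this value is also optimal. Refining the levels therefore sends the unsigned optimum to $0$ and the signed optimum to $1$.

## 6 Bit-Width Analysis

### 6.1 Bit-Width of Algorithm 1

**Lemma 5.** *Let the $n$ inputs have magnitudes in $\{0,q^{-(s-1)},\dots,q^{-1},1\}$, and let $t\ge1$ be an integer. On every schedule, each nonzero partial result of Algorithm 1 has magnitude at least $q^{-(s-1)}$. With probability at least $1-q^{-t(t+1)/2}$, all partial results have magnitude below $nq^t$.*

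Outside this overflow event, $1+\lceil\log_2(s+\lceil\log_qn\rceil+t)\rceil$ bits suffice. For $q=2$, eight bits accommodate $s=97$ and $n=2^{20}$, with overflow probability at most $2^{-66}$ per coordinate.

### 6.2 Lower Bound for Arbitrary Levels

We now allow any set of levels and drop scale equivariance.

**Theorem 6.** *Let $\oplus$ be an order-independent reduce function on a set $D$ containing $1$ and $-1$. Let $W(M)=|D\cap[1,M]|$. As $M\to\infty$:*

*(a) If $\theta_n<1-1/n$ for some $n\ge2$, then $W(M)=\Omega\big(M^{1-\log_n(1+\theta_nn)}\big)$.*

*(b) If $\theta_2<1/4$, then $W(M)=\Omega(M)$.*

The exponential reduce has $\operatorname{Var}(a\oplus b)\le|b|(|a|-|b|)$ for $|b|\le|a|$. On powers of two this is at most $(a^2+b^2)/5$, which corresponds to $\theta_2=1/10$. By part (b), an order-independent function with this accuracy needs $\log_2M-O(1)$ bits to cover the sums of $M$ unit inputs. This is the overflow cost of linear dithering.

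**Corollary 7.** *On a binary floating-point format with any fixed mantissa length and unbounded exponent, every order-independent reduce function has $\theta_n\ge1-1/n$ for all $n\ge2$. There is one with $\theta_*\le3/2$.*

The threshold $\theta_*=1$ for polynomial growth cannot be raised. Each $D_q$ has $W(M)=O(\log M)$, and Theorem 3 gives $\theta_*\to1$ as $q\to1$.

## 7 Discussion

**Two registers.** The lower bounds use the requirement that every partial sum is itself a legal input level. If the format may change, one can reduce the positive and negative parts independently and subtract at the end, as is customary with counters. By (1), the variance is then $(q-1)\sum_{i<j}\max\{x_ix_j,0\}$, so $\theta_*=(q-1)/2$. A second exponent thus gives order independence, $O(\log\log n)$ bits and any fixed $\theta>0$.

**Limitations.** Our results are theoretical, and we report no experiments. Equality in distribution does not give bitwise reproducibility. Without scale equivariance, we only show that the optimal $\theta_*$ on $D_q$ lies in $[1,(q+1)/2]$. We also do not know whether the linear bound of Theorem 6(b) holds under the hypothesis of part (a).

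## 8 Conclusion

Exponential dithering admits an unbiased reduce function that is independent of the Allreduce schedule. Among scale-equivariant functions, the best variance parameter is exactly $3/2$. More generally, an unbiased signed format that is closed under reduction cannot combine order independence, $\theta<1$ and logarithmically many levels.

## Appendix A Proofs

### A.1 Proof of Lemma 1

For $a=q^i$, $b=q^j$ and $z=q^k$, lines 2–3 give the value $z$ the weight

$$P(z\mid a,b)=\frac{c_\infty\,q^{-(k-i)(k-j)}}{c_{k-i}\,c_{k-j}}\quad\text{if }k\ge\max\{i,j\},$$

and weight zero otherwise. This is symmetric in $a,b$ and is unchanged when $a,b,z$ are all multiplied by $q$. It also satisfies

$$z\,P(z\mid a,b)=a\,P(z\mid a,b)+b\,P(z\mid qa,b).\tag{2}$$

Indeed, if $z\ge\max\{qa,b\}$, then

$$\frac{P(z\mid qa,b)}{P(z\mid a,b)}=q^{k-j}(1-q^{i-k})=\frac{z-a}b .$$

Otherwise $P(z\mid qa,b)$ and $(z-a)P(z\mid a,b)$ both vanish.

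On the nonnegative levels, $\chi$ is nonincreasing, positive for $x\le1$, and zero for $x>1$. Moreover, $\chi(1)=c_\infty$ and

$$\chi(qx)=(1-x)\chi(x).\tag{3}$$

Let $F(a,b)=\sum_zP(z\mid a,b)\chi(z)$, which is a finite sum. We claim that $F(a,b)=\chi(a)\chi(b)$. Both sides vanish if $\max\{a,b\}>1$, and both equal $c_\infty^2$ if $a=b=1$.

For the remaining pairs we induct on $-\log_q(ab)$, assuming $a<1$ by symmetry. Scaling, (3) and (2) give

$$F(qa,qb)=\sum_zP(z\mid a,b)(1-z)\chi(z)=(1-a)F(a,b)-bF(qa,b).$$

The claim is already known for $(qa,qb)$ and $(qa,b)$, so

$$(1-a)F(a,b)=\chi(qa)\big(\chi(qb)+b\chi(b)\big)=(1-a)\chi(a)\chi(b).$$

This proves the claim. Scaling now yields $\sum_zP(z\mid a,b)\chi(\tau z)=\chi(\tau a)\chi(\tau b)$. Letting $\tau\to0$, monotone convergence shows that the weights sum to one.

Finally, let $M_r(a,b)=\mathbb EZ^r$. By (2),

$$M_{r+1}(a,b)=aM_r(a,b)+bM_r(qa,b).\tag{4}$$

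Starting from $M_0=1$, we obtain $M_1=a+b$ and $M_2=a^2+b^2+(q+1)ab$. ∎

### A.2 Proof of Theorem 2

Scale equivariance is immediate, and Lemma 1 gives the variance condition of Definition 1. It also gives unbiasedness when the signs agree. If $a>0>b$, then $\mathbb E[a\oplus_qb\mid Z]=Z-2|b|$, whose mean is $a+b$.

We next show that, for every positive $\tau\in D_q$,

$$\mathbb E\,\chi(\tau|a\oplus_qb|)=\chi(\tau|a|)\chi(\tau|b|),\qquad \mathbb E\,\chi(\tau\langle a\oplus_qb\rangle)=\chi(\tau\langle a\rangle)\chi(\tau\langle b\rangle).\tag{5}$$

Both identities are trivial if an operand is zero. The first is otherwise Lemma 1. So is the second when the signs agree, with $q\tau$ in place of $\tau$ if both are negative. If $a>0>b$, then (3) gives

$$\mathbb E\big[\chi(\tau\langle a\oplus_qb\rangle)\mid Z\big]=\Big(1-\frac{|b|}Z\Big)\chi(\tau Z)+\frac{|b|}Z\chi(q\tau Z)=(1-\tau|b|)\chi(\tau Z).$$

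Its expectation is $(1-\tau|b|)\chi(\tau|b|)\chi(\tau a)=\chi(q\tau|b|)\chi(\tau a)$, as required.

Let $X$ be the output of any schedule on inputs that are not all zero. Outputs of disjoint subtrees are independent, so (5) gives

$$\mathbb E\,\chi(\tau|X|)=\prod_i\chi(\tau|x_i|),\qquad \mathbb E\,\chi(\tau\langle X\rangle)=\prod_i\chi(\tau\langle x_i\rangle).$$

Both $|X|$ and $\langle X\rangle$ are at least $z_0=\max_i|x_i|$. For any random level $Y\ge z_0$,

$$\mathbb E\,\chi(Y/z)=c_\infty\Pr(Y=z)+\sum_{z_0\le y<z}\chi(y/z)\Pr(Y=y).$$

Taking $z=z_0,qz_0,\dots$ determines the law of $Y$ one value at a time. Hence the laws of $|X|$ and $\langle X\rangle$ do not depend on the schedule. Neither does the law of $X$, because for every positive level $z$,

$$\Pr(X=-z)=\Pr(|X|\le z)-\Pr(\langle X\rangle\le z),\qquad \Pr(X=z)=\Pr(|X|=z)-\Pr(X=-z).$$ ∎

### A.3 Proof of Theorem 3

By Lemma 1 and induction over the schedule,

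$$\mathbb E|X|=\sum_i|x_i|,\qquad \mathbb EX^2=\sum_ix_i^2+(q+1)\sum_{i<j}|x_ix_j|.$$

Subtracting $(\sum_ix_i)^2$ gives (1). For any real $x_1,\dots,x_n$,

$$V_q(\mathbf x)=\frac{q+1}2\Big(\sum_i|x_i|\Big)^2-\frac{q-1}2\sum_ix_i^2-\Big(\sum_ix_i\Big)^2\le\Big(\frac{q+1}2-\frac{q-1}{2n}\Big)n\sum_ix_i^2 .$$

Equality holds when half of the inputs are $1$ and half are $-1$.

Now consider one coordinate of the rounded inputs $\hat x_i$. The total variance is $\operatorname{Var}(\sum_i\hat x_i)+\mathbb EV_q(\hat{\mathbf x})$. The roundings are independent, with $\mathbb E\hat x_i=x_i$ and $\mathbb E|\hat x_i|=|x_i|$. Hence $\mathbb EV_q(\hat{\mathbf x})=V_q(\mathbf x)$. Sum over the coordinates and divide by $n^2$. ∎

### A.4 A Grouping Identity

Let $\oplus$ be any order-independent reduce function. Definition 1 makes all outputs square-integrable. Write $Q(\mathbf x)=\mathbb EX(\mathbf x)^2$, and write $[y]_k$ for $k$ copies of $y$. The empty list has output $0$.

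Split a list into groups $\mathbf x^1,\dots,\mathbf x^m$, reduce them independently to $Y_1,\dots,Y_m$, and then reduce these results. The law of total variance gives

$$V(\mathbf x^1,\dots,\mathbf x^m)=\sum_{j=1}^mV(\mathbf x^j)+\mathbb E\,V(Y_1,\dots,Y_m).\tag{6}$$

In particular, appending inputs never decreases $V$. For two groups, conditioning in the same way gives

$$Q(\mathbf x^1,\mathbf x^2)=\mathbb E(Y_1+Y_2)^2+\mathbb EV(Y_1,Y_2)\le2(1+\theta_2)\big(Q(\mathbf x^1)+Q(\mathbf x^2)\big).\tag{7}$$

### A.5 Proof of Theorem 4

Assume $\theta_*<\infty$. Constants $C$ below depend only on $q$ and $\theta_*$. Call a function $h$ on $D_q$ *additive* if $\mathbb Eh(a\oplus b)=h(a)+h(b)$ for all nonzero $a,b$.

**Step 1: Zero is neutral.** Definition 1 gives $0\oplus0=0$. Grouping $(x,0,0)$ in two ways in (6) then yields

$$V(x,0)=V(x,0)+\mathbb EV(x\oplus0,0).$$

So $V(y,0)=0$ for every possible value $y$ of $x\oplus0$. If $x\ne0$, one such $y$ has the sign of $x$. Scale equivariance gives $V(x,0)=0$, that is, $x\oplus0=x$.

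**Step 2: Large background sums.** Enumerate the nonzero levels as $y_1=1,y_2,\dots$ so that $\pm q^j$ have indices at most $4|j|+2$. Put

$$\Lambda=2(1+\theta_*),\qquad A=1+\log_2\Lambda,\qquad \gamma(y_r)=r^{-A}.$$

For an integer $N\ge1$, call a finite list of nonzero levels *admissible* if it has at most $2N\gamma(y)/|y|$ copies of each $y$.

We have $Q([y]_k)\le(1+\theta_*)k^2y^2$. In an admissible list, the copies of $y_r$ therefore have $Q\le CN^2r^{-2A}$. Combine these groups along a binary tree in which group $r$ has depth at most $2\log_2r+1$, such as the tree of the Elias gamma code. By (7), every admissible $\mathbf x$ satisfies

$$Q(\mathbf x)\le CN^2\sum_{r\ge1}\Lambda^{2\log_2r+1}r^{-2A}=C\Lambda N^2\sum_{r\ge1}r^{-2}.$$

Two more applications of (7) show that, for all levels $a,b$,

$$V(\mathbf x,a)\le C(N^2+a^2),\qquad V(\mathbf x,a,b)\le C(N^2+a^2+b^2).\tag{8}$$

Fix a finite set $S$ of nonzero levels with $1\in S$. For $y\in S$, put $K_y=\lceil N\gamma(y)/|y|\rceil$. Let $\mathbf B$ be the random list with $k'_y+k''_y$ copies of each $y\in S$, where all these variables are independent and $k'_y,k''_y$ are uniform on $\{0,\dots,K_y-1\}$. This list is always admissible. For every level $y$, define the marginal variance

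$$H(y)=\mathbb E\big[V(\mathbf B,y)-V(\mathbf B)\big].$$

By (6), Step 1 and (8), we have $H(0)=0$ and $0\le H(y)\le C(N^2+y^2)$. We need three further estimates.

*Upper bound.* For $y\in S$, the average over $k'_y$ telescopes. Hence (8) gives

$$H(y)\le\frac{C(N^2+y^2)}{K_y}\le C\Big(\frac{N|y|}{\gamma(y)}+y^2\Big).\tag{9}$$

*Approximate additivity.* Let $a,b\in S$. By (6), $V(\mathbf x,a,b)=V(a,b)+\mathbb EV(\mathbf x,a\oplus b)$ for every list $\mathbf x$. Therefore

$$\mathbb EH(a\oplus b)-H(a)-H(b)=\mathbb E\big[V(\mathbf B,a,b)-V(\mathbf B,a)-V(\mathbf B,b)+V(\mathbf B)\big]-V(a,b).$$

Average the bracket over $k'_a$ and $k''_b$, which are independent even if $a=b$. It telescopes to four terms, each bounded by (8), divided by $K_aK_b\ge N^2\gamma(a)\gamma(b)/|ab|$. Thus

$$\big|\mathbb EH(a\oplus b)-H(a)-H(b)\big|\le C_{a,b},\tag{10}$$

where $C_{a,b}$ does not depend on $N$ or $S$.

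*Lower bound.* Every level other than $x$ is at distance at least $(1-1/q)|x|$ from $x$. Hence

$$V(x,1)+1=\mathbb E\big((x\oplus1)-x\big)^2\ge(1-1/q)|x|\,\mathbb E\big|(x\oplus1)-x\big|\ge(1-1/q)|x|.$$

The sum of the entries of $\mathbf B$ contains the independent term $k'_1$, which is uniform on $N$ consecutive integers. By Jensen's inequality, $\mathbb E|X(\mathbf B)|\ge(N-1)/4$. Using (6),

$$H(1)=\mathbb EV(X(\mathbf B),1)\ge(1-1/q)\frac{N-1}4-1.\tag{11}$$

**Step 3: An additive function.** For fixed $N$, let $S$ increase to all nonzero levels. Pass to a diagonal subsequence on which $H$ converges pointwise, and call the limit $H_N$. Since $H(y)\le C(N^2+y^2)$ and $a\oplus b$ is square-integrable, dominated convergence shows that $H_N$ satisfies (9)–(11) for all nonzero levels.

For $y=\pm q^j$ we have $|y|/\gamma(y)\le|y|(4|j|+2)^A\le C(1+y^2)$. So (9) bounds $H_N(y)/N$ by $C(1+y^2)$, uniformly in $N$. Let $h$ be a pointwise subsequential limit of $H_N/N$ as $N\to\infty$. By (10) and dominated convergence, $h$ is additive. Moreover,

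$$h\ge0,\qquad h(0)=0,\qquad h(1)>0,\qquad h(\pm q^j)\le Cq^j(4|j|+2)^A .$$

**Step 4: Averaging over scales.** For $0<\varepsilon\le1$, define

$$h_\varepsilon(y)=\frac1{R_\varepsilon}\sum_{j\in\mathbb Z}q^{-\varepsilon|j|}\,q^{-j}h(q^jy),$$

where $R_\varepsilon>0$ is chosen so that $h_\varepsilon(1)+h_\varepsilon(-1)=1$. The series converges by Step 3. Scale equivariance makes each term additive, and the terms are nonnegative, so $h_\varepsilon$ is additive.

Shifting the index shows that $h_\varepsilon(\pm q^m)$ is within a factor $q^{\varepsilon|m|}$ of $q^mh_\varepsilon(\pm1)$. In particular, $h_\varepsilon(y)\le1+y^2$. Choose a sequence $\varepsilon\to0$ along which $h_\varepsilon(1)$ tends to some $\beta$. Then

$$h_\varepsilon(y)\longrightarrow\tfrac12|y|+\big(\beta-\tfrac12\big)y ,$$

and the limit is additive by dominated convergence. The function $y$ is additive by unbiasedness, so $|y|$ is additive. Together with Step 1, this gives $\mathbb E|X(\mathbf x)|=\sum_i|x_i|$.

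**Step 5: The variance.** No level has magnitude strictly between $|a|$ and $q|a|$. Every level $z$ therefore satisfies $(|z|-|a|)(|z|-q|a|)\ge0$. Taking $z=a\oplus b$ gives

$$\mathbb E(a\oplus b)^2\ge(q+1)|a|(|a|+|b|)-qa^2=a^2+(q+1)|ab| .$$

Along the ring schedule, this yields $Q(\mathbf x)\ge(q+1)\sum_{i<j}|x_ix_j|$. Equivalently, $V(\mathbf x)\ge V_q(\mathbf x)-\sum_ix_i^2$. Taking equally many inputs $1$ and $-1$ and letting $n\to\infty$ gives $\theta_*\ge(q+1)/2$.

On the nonnegative levels alone, additivity of $|y|$ is just unbiasedness. Step 5 with all inputs equal to $1$ then gives $\theta_*\ge(q-1)/2$. ∎

### A.6 Proof of Lemma 5

Algorithm 1 never returns a magnitude smaller than that of either operand. This gives the first claim, and it reduces the second to a bound on the final output $X$.

Recurrence (4) is the $q$-Pascal rule, so $M_r(a,b)=\sum_j\binom rj_qa^jb^{r-j}$. Induction on $n$ gives

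$$\mathbb E|X|^r=\sum_{r_1+\dots+r_n=r}\binom r{r_1,\dots,r_n}_q\prod_i|x_i|^{r_i}.$$

The $q$-multinomial coefficient is a polynomial in $q$ with nonnegative coefficients and degree at most $\binom r2$. At $q=1$ it is the ordinary multinomial coefficient. Hence $\mathbb E|X|^r\le q^{\binom r2}n^r$. Markov's inequality with $r=t$ gives $\Pr(|X|\ge nq^t)\le q^{-t(t+1)/2}$. ∎

### A.7 Proof of Theorem 6

Let $f(k)=V([1]_k,[-1]_k)$. By (6), $f$ is nondecreasing and bounds both $V([1]_k)$ and $V([-1]_k)$. We compare three ways of ordering the inputs.

**Step 1: The ring relates variance to the number of levels.** Suppose $f(k)=o(k^2)$. We show that, for all large integers $M$,

$$W(M)\ge\frac{(M-1)^2}{2\,(2M+f(2M))}.\tag{12}$$

We may assume that $W=W(M)$ is finite. Let $1=l_1<\dots<l_W$ be the levels in $[1,M]$, and put $l_{W+1}=M$. Let $T_1=1,T_2,\dots,T_{2M}$ be the partial results of the ring schedule on $[1]_{2M}$. Each step has conditional mean $1$, so

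$$\mathbb E\sum_j(T_{j+1}-T_j)^2=2M-1+V([1]_{2M})\le2M+f(2M).$$

By Chebyshev's inequality, $\Pr(T_{2M}\ge M)\ge1-f(2M)/M^2\ge1/2$ for large $M$. On this event, each nondegenerate interval $[l_i,l_{i+1}]$ is crossed in a single step, because its interior contains no level. These intervals have disjoint interiors, so

$$\sum_j(T_{j+1}-T_j)^2\ge\sum_{i=1}^W(l_{i+1}-l_i)^2\ge\frac{(M-1)^2}W .$$

Taking expectations proves (12).

**Step 2: A tree of balanced groups proves (a).** Split $([1]_{nk},[-1]_{nk})$ into $n$ copies of $([1]_k,[-1]_k)$. Each group output has mean zero and second moment $f(k)$. By (6),

$$f(nk)\le nf(k)+\theta_nn^2f(k)=n(1+\theta_nn)f(k).$$

Iteration and monotonicity give $f(k)=O(k^{1+\alpha})$, where $\alpha=\log_n(1+\theta_nn)$. The hypothesis of (a) says that $\alpha<1$, so (12) proves (a).

**Step 3: An adaptive order proves (b).** We repeatedly steer the running sum back toward zero, a classical ordering heuristic in summation [18].

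Assume $\theta_2<1/4$ and fix $\lambda\in(4\theta_2,1)$. Step 2 gives $f(k)=o(k^2)$. For a level $y\ge0$, put $r=\lfloor y\rfloor+1$ and $Y=X(y,[-1]_r)$. Then $|\mathbb EY|\le1$, and (6) gives

$$\operatorname{Var}Y\le f(r)+2\theta_2\big(y^2+r^2+f(r)\big)\le\lambda y^2+c\tag{13}$$

for a constant $c$ independent of $y$. The same bound holds for $y<0$, with $\lfloor|y|\rfloor+1$ copies of $+1$.

By (7), there is a constant $K$ such that

$$Q(y,[1]_i,[-1]_j)\le K(y^2+i^2+j^2)\tag{14}$$

for all levels $y$ and all $i,j\ge0$. Put $K'=\max\{2K,\lambda K/(1-\lambda)\}$ and $K''=(K+K')c+K'$. We prove by induction on $i+j$, for all levels $y$ at once, that

$$Q(y,[1]_i,[-1]_j)\le K(y+i-j)^2+K'y^2+K''(i+j).\tag{15}$$

Take $y\ge0$. The case $y<0$ follows by exchanging the roles of $i$ and $j$.

If $j<r$, then $j\le y$ and $i\le y+i-j$, so (14) implies (15). This covers the base case.

If $j\ge r$, first combine $y$ with $r$ copies of $-1$ to obtain $Y$. Order independence and the induction hypothesis give

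$$\begin{aligned}Q(y,[1]_i,[-1]_j)&=\mathbb E\,Q(Y,[1]_i,[-1]_{j-r})\\&\le K(y+i-j)^2+(K+K')\operatorname{Var}Y+K'+K''(i+j-1).\end{aligned}$$

Since $(K+K')\lambda\le K'$, inequality (13) bounds this by the right side of (15).

Taking $y=1$, $i=k-1$ and $j=k$ gives $f(k)\le K'+2K''k$. By (12), $W(M)=\Omega(M)$. ∎

### A.8 Proof of Corollary 7

A floating-point format contains $\pm1$ and has $W(M)=O(\log M)$. Theorem 6(a) therefore rules out $\theta_n<1-1/n$.

For the upper bound, round each operand without bias to its neighboring powers of two, and then apply $\oplus_2$. This rounding fixes $D_2$. On every schedule with $n\ge2$, each input is thus rounded once and the rest is Algorithm 1, so the function is order-independent.

If $2^k\le|x|\le2^{k+1}$, the rounding has variance $(|x|-2^k)(2^{k+1}-|x|)\le x^2/8$, as in [4]. Theorem 3 with $\theta_0=1/(8n)$ gives

$$\theta_n\le\frac1{8n}+\frac32-\frac1{2n}<\frac32 .$$ ∎
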